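# Opportunistic Repair without Probing: Asymptotic Capacity at Minimum Storage over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In opportunistic repair, a failed storage node is rebuilt from whichever helpers the network happens to favor. At minimum storage this flexibility is known to be free when the links are probed first. This paper studies repair without probing, where the helpers transmit for a fixed time over separate noisy links whose qualities they do not know.

We give a formula for the repair capacity of $(n,k)$ MDS codes over Gaussian links with finitely many possible signal-to-noise ratios, for any permutation-invariant set of network states. Its error is at most $\frac12\sqrt{\min(k,n-k)}$ times the capacity of the best link, so it is asymptotically exact when the system is scaled up at any code rate. The converse covers functional repair and nonlinear codes, while the formula is achieved by exact repair of a generalized Reed–Solomon code.

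We also treat any degraded family of finite-alphabet or Gaussian links, for states in which the working links have equal quality. There the capacity tends to that of a broadcast problem as $k\to\infty$ with $n-k$ fixed. It follows that, at high code rate and low signal-to-noise ratio, the cut-set bound can overestimate even the functional-repair capacity by a factor arbitrarily close to $1+\frac12+\dots+\frac1{n-k}$.

## I. Introduction

An erasure-coded storage system survives by replacing lost nodes quickly. Dimakis *et al.* [1] showed that the traffic needed for a replacement is governed by a cut-set bound, which becomes less demanding as more helpers take part. Aggarwal, Tian, Vaishampayan and Chen [2] let the number of helpers follow the network conditions. They proved that one functional-repair code can be optimal for all numbers of helpers when the storage is at or near its minimum, and that this greatly improves reliability.

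Exact-repair codes with this flexibility exist at minimum storage, both asymptotically [3] and explicitly [4]–[6]. The cut-set bound can also be met with unequal downloads [7], and over packet erasure links with known loss probability [8]. In all of these schemes the helper knows how much information it can deliver. The protocol of [2] learns this by probing the links, and that paper ends by pointing to the need for probing in general networks.

This paper asks how much probing is worth. The question is most pressing for noisy links, such as those among mobile storage nodes. A helper that does not know its link cannot choose a transmission rate. The newcomer cannot simply store what it hears, because at minimum storage it has no room for noise.

The main result determines the repair capacity over Gaussian links, up to a lower-order term, for every code rate and every symmetric set of network states. It has three consequences for large systems.

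- The cut-set bound is in general unattainable, even by functional repair.
- Functional repair has no first-order advantage over exact repair.
- Decoding each link separately can be strictly suboptimal, because the parity checks of the storage code can help to decode the links.

A second result covers general degraded links with equal qualities. At high code rate separate decoding becomes optimal, and the loss from not probing can grow like $\log(n-k)$. We know of no earlier capacity result for repair over noisy links of unknown quality.

Several tools are borrowed. Layering against an unknown channel is the broadcast approach [9], [10]. The storage code uses the trace repair of [11] and the fields of [12], and its use of prefixes resembles the stacking in [7]. The converse adapts the comparison of noise with erasures due to Samorodnitsky [13] and Polyanskiy and Wu [14]. It also uses the single-crossing property of the minimum mean-square error [15]–[17], which was applied to superposition codes in [18]. The transportation argument that handles functional repair is in the spirit of [19], [20].

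Section II sets up the model and Section III states the capacity theorems. Section IV computes the cost of not probing, Section V works out two networks, and Section VI concludes. The longer proofs are in the appendices.

## II. Background and System Model

### A. Distributed Storage Systems

Logarithms are natural unless marked otherwise, and $z^+=\max(z,0)$. Fix $2\le k<n$ and put $r=n-k$.

An $(n,k)$ maximum distance separable (MDS) code maps a uniform file $F$ of entropy $k\alpha$ to shares $W_1,\dots,W_n$. Each share lies in an alphabet of size $e^\alpha$, and any $k$ shares determine $F$. Any $k$ shares are therefore independent and uniform. The code need not be linear.

When a node fails, the other $n-1$ nodes are the *helpers*, and its replacement is the *newcomer*. The cut-set bound says that, after any $k-1$ helpers are set aside, the rest must deliver at least $\alpha$ nats.

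### B. A Motivating Example

Let $k-1=\kappa$ and $n-1=3\kappa$. Suppose that either all $3\kappa$ Gaussian links work at signal-to-noise ratio (SNR) 1, or some $2\kappa$ of them work at SNR 3. The link capacities are $\frac12$ bit and 1 bit, respectively. In both cases the cut-set bound permits $\kappa$ bits to be repaired per channel use.

Without probing, a helper could code at rate $\frac12$, but this repairs only $\kappa/2$ bits per use in the second case. It could code at rate 1, but then no link is decodable on its own in the first case. Section V shows that the capacity is $\frac34\kappa+O(\sqrt\kappa)$ bits.

### C. Repair without Probing

Fix SNR levels $0=\gamma_0<\gamma_1<\dots<\gamma_L$, and write $c(\gamma)=\frac12\log(1+\gamma)$. A *state* $\theta\in\{0,\dots,L\}^{n-1}$ gives the level of each link. A link is *working* if its level is positive. Put

$$d_m(\theta)=\#\{j:\theta_j\ge m\}.$$

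Repair must succeed throughout a nonempty set $\Theta$ of states. We assume that $\Theta$ is invariant under permutations of the helpers, and that each of its states has at least $k$ working links.

Helper $j$ sends a vector $X_j=X_j(W_j)\in\mathbb R^N$ with $\|X_j\|^2\le N$. Its encoder may depend on $\Theta$ and on which node failed, but not on $\theta$. The newcomer knows $\theta$ and observes

$$Y_j=\sqrt{\gamma_{\theta_j}}\,X_j+Z_j,$$

where the $Z_j$ are independent standard Gaussian vectors. It computes a new share $T$ in the share alphabet.

- *Exact repair* requires $T$ to equal the lost share.
- *Functional repair* requires $F$ to be decodable from $\theta$, $T$ and $W_A=(W_j)_{j\in A}$, for every set $A$ of $k-1$ helpers with working links.

In functional repair, $T$ may depend on the noise in any way. Any record of the noise counts toward the $\alpha$ stored nats.

A rate $R$ is *achievable* if there are MDS codes, with repair schemes for every node, such that $N\to\infty$, $\alpha/N\to R$, and the error probability tends to zero in every state of $\Theta$. Let $C_E$ and $C_F$ be the suprema of the achievable rates for exact and functional repair.

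For $p\in[0,1]$, define the strictly increasing functions

$$\phi_m(p)=c(\gamma_mp)-c(\gamma_{m-1}p)=\frac12\int_{\gamma_{m-1}}^{\gamma_m}\frac{p}{1+gp}\,dg. \tag{1}$$

The cut-set bound adds all but the $k-1$ largest link capacities, so

$$C_E\le C_F\le C_{\rm cut}:=\min_{\theta\in\Theta}\sum_{m=1}^L\big(d_m(\theta)-k+1\big)^+\phi_m(1). \tag{2}$$

## III. Results on Repair without Probing

A *power profile* is a vector $\mathbf p$ with $1\ge p_1\ge\dots\ge p_L\ge0$. For $x\in[0,1]$, define

$$G(\theta,\mathbf p,x)=\sum_{m=1}^L\big(d_m(\theta)-k+1\big)\big[\phi_m(p_m)-\phi_m(x)\big]^+, \tag{3}$$

and let

$$C^*=\max_{\mathbf p}\ \min_{\theta\in\Theta}\ \max_{x\in[0,1]}G(\theta,\mathbf p,x).$$

**Theorem 1.** *In the Gaussian model of Section II-C,*

$$C^*\le C_E\le C_F\le C^*+\Delta,\qquad \Delta=\frac12\sqrt{\frac{(k-1)(n-k)}{n-1}}\;c(\gamma_L).$$

*Every rate below $C^*$ is achieved by exact repair of generalized Reed–Solomon codes.*

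*Proof.* See Appendices A and B. ∎

Each helper sends a superposition of layers, and $p_m$ is the power of the layers that a link of level $m-1$ cannot decode on its own. The newcomer treats the finest layers, of total power $x$, as noise. It uses the other layers jointly across all links. Unlike the coefficients in (2), those in (3) can be negative. This accounts for information sent at too high a rate for the actual state.

To *scale* a system by an integer $\lambda$, multiply $n-1$, $k-1$ and all the counts $d_m(\theta)$ by $\lambda$. This multiplies $C^*$ and $C_{\rm cut}$ by $\lambda$, but $\Delta$ only by $\sqrt\lambda$. Hence both capacities of the scaled system, divided by $\lambda$, converge to the original $C^*$.

The formula also shows when opportunism remains free. Put $d_{L+1}=0$.

**Corollary 1.**

*(a) Suppose that some level $t$ satisfies $d_t(\theta)\ge k-1\ge d_{t+1}(\theta)$ for all $\theta\in\Theta$. Then $C_E=C_F=C_{\rm cut}$.*

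*(b) Suppose that two states $\theta,\theta'$ attain the minimum in (2), and that $d_m(\theta)>k-1>d_m(\theta')$ for some $m$. Then $C^*<C_{\rm cut}$, so under scaling $C_F/C_{\rm cut}$ has a limit below 1.*

*Proof.* For (a), take $p_m=1$ for $m\le t$, $p_m=0$ for $m>t$, and $x=0$.

For (b), each term of (3) is at most the corresponding term of (2). If $C^*=C_{\rm cut}$, one profile must give termwise equality in both states. Since $d_1\ge k$, equality in the first term forces $x=0$. Equality in term $m$ then requires $p_m=1$ for $\theta$ and $p_m=0$ for $\theta'$, a contradiction. ∎

By part (a), a probe need only announce one number: the level of the $k$th best link.

The next theorem allows general links. Take $L$ memoryless channels with a common input, such that channel $m$ is a degraded version of channel $m+1$. They may be the Gaussian channels above, or any channels with finite alphabets. A link of level $m$ is a copy of channel $m$, a link of level 0 outputs nothing, and distinct links have independent noise.

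Fix $r\ge s_1>\dots>s_L\ge1$. Let $\Theta$ consist of the states in which, for some $m$, exactly $k-1+s_m$ links have level $m$ and the others have level 0. Let $C_B$ be the supremum of the rates $R$ for which a single sender can reliably deliver, for all $m$ at once, the first $NR/s_m$ nats of one message through $N$ uses of channel $m$. This number is determined by the known capacity region of the degraded broadcast channel [23, Ch. 5].

**Theorem 2.** *For these links and states,*

$$C_B\le C_E\le C_F\qquad\text{and}\qquad \Big(1-\frac{r^3}{k}\Big)C_F\le C_B.$$

*In particular, $C_E$ and $C_F$ tend to $C_B$ as $k\to\infty$ with $r$, the $s_m$ and the channels fixed.*

*Proof.* See Appendix C. ∎

For erasure links, the statement about $C_F$ depends on counting the record of which symbols arrived as stored data. Packet network coding models normally ignore this overhead.

## IV. The Cost of Not Probing

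Consider the full range of helper numbers $d=k,\dots,n-1$, as in [2]. Fix a target rate $R>0$ and put $g_s=e^{2R/s}-1$. The allowed states have $k-1+s$ working links of SNR $Pg_s$, for some $s\in\{1,\dots,r\}$. Here $P$ is a common power multiplier.

When $P=1$, every state has cut-set value exactly $R$, and $R$ is the capacity with probing. Define $H_r=\sum_{s=1}^r1/s$ and

$$\Pi(C)=\frac{e^{2C/r}-1}{g_r}+\sum_{s=1}^{r-1}\frac{e^{2C/s}-e^{2C/(s+1)}}{g_s}.$$

**Theorem 3.** *For these states, let $k\to\infty$ with $r$, $R$ and $P$ fixed. Then $C_E$ and $C_F$ tend to the solution $C$ of $\Pi(C)=P$. Moreover:*

*(a) The multiplier needed for $C\ge R$ is*
$$P=1+\sum_{s=1}^{r-1}\Big(1-\frac{g_{s+1}}{g_s}\Big).$$
*It is at least $H_r$, and it tends to $r$ as $R\to\infty$.*

*(b) For $P=1$, the ratio $C/C_{\rm cut}$ tends to $1/H_r$ as $R\to0$.*

*Proof.* A unit-power Gaussian broadcast channel can deliver nested messages of rates $0=\rho_0\le\rho_1\le\dots\le\rho_L$ if and only if

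$$\sum_m\frac{e^{2\rho_m}-e^{2\rho_{m-1}}}{\gamma_m}\le1. \tag{4}$$

This is its capacity region [23, Ch. 5], solved for the total power. Since $\Pi$ is strictly increasing, Theorem 2 gives the first claim.

The multiplier in (a) is $\Pi(R)$. Convexity of the exponential gives $g_{s+1}/g_s\le s/(s+1)$, and this ratio tends to zero as $R\to\infty$. For (b), note that $\Pi(\lambda R)\to\lambda H_r$ as $R\to0$, for every fixed $\lambda$. ∎

Thus no constant factor relates the functional-repair capacity to the cut-set bound. For long codes with four parity nodes, omitting the probe in this setting costs more than 3 dB.

## V. Network Examples

### A. Two network conditions

Return to Section II-B, and measure rates in bits. The coefficients in (3) are $(2\kappa,-\kappa)$ in the first condition and $(\kappa,\kappa)$ in the second. Hence $p_1=1$ is optimal. Put $y=(1+3p_2)/(1+p_2)\in[1,2]$.

In the second condition the best choice is $x=0$, which gives $\frac\kappa2\log_2(2y)$. In the first condition, $G$ decreases for $x\ge p_2$, while for $x\le p_2$,

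$$G=\frac\kappa2\log_2\frac{4(1+3x)}{y(1+x)^3}.$$

This is also largest at $x=0$. The two values agree when $y=\sqrt2$, so

$$\tfrac34\kappa\le C_E\le C_F\le\tfrac34\kappa+\sqrt{\kappa/6}.$$

The upper bound is below the cut-set value $\kappa$ already for a $(10,4)$ code. By (4), decoding a prefix on each link separately gives only $\kappa\log_2(\sqrt7-1)\approx0.719\kappa$. Joint decoding is therefore strictly better at this code rate.

### B. Random link qualities

Suppose that the levels are independent, with a known common distribution $a_m=\Pr[\theta_j\ge m]$, and let $k/n\to\rho<a_1$. Let $\Theta$ consist of the states with $|d_m-na_m|\le n^{2/3}$ for all $m$. This set has probability tending to one.

Take $x=0$, and take $p_m=1$ when $a_m>\rho$ and $p_m=0$ otherwise. Theorem 1 and (2) show that $C_E/n$ and $C_{\rm cut}/n$ have the same limit,

$$\sum_m(a_m-\rho)^+\phi_m(1).$$

In a large network, ignorance of the individual links thus costs nothing to first order. The loss in the previous example comes from ignorance of the overall condition of the network.

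## VI. Conclusions

At minimum storage, the capacity of opportunistic repair over unprobed Gaussian links is given by one power allocation problem, up to a square-root term. The same expression governs functional and exact repair, and it can lie strictly below the cut-set bound. For equal-quality degraded links at high code rate, repair reduces to broadcasting.

The results concern separate one-hop links, a common deadline and long blocks. The exact finite-$n$ capacity remains open in general. So do the tradeoff with extra storage and the capacity of general degraded links at a fixed code rate.

## Appendix A: Achievability in Theorem 1

**Lemma 1.** *Fix distinct primes $\ell_1,\dots,\ell_n$ and a positive integer $B$. For every large prime power $q$, there is an $(n,k)$ generalized Reed–Solomon code over $K=\mathbb F_{q^{\ell_1\cdots\ell_n}}$ with the following property for each failed node $i$.*

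*Write $\ell=\ell_i$, and let $E$ be the subfield with $[K:E]=\ell$. Each helper can compute a list of $B$ symbols of $E$ from its share. Suppose that the first $\pi_j$ symbols of list $j$ are given, where $\pi_j\le\rho\le B$ for all $j$, and put*

$$e(\pi)=\sum_{\nu=1}^B\big(\#\{j:\pi_j\ge\nu\}-k+1\big)^+.$$

*(a) If $e(\pi)\ge\ell$, then $W_i$ is determined.*

*(b) Otherwise, the tuple formed by $W_i$ and the first $\rho$ symbols of all lists has at most $|E|^{\ell+(k-1)\rho-\sum_j\pi_j}$ possible values.*

*Proof.* Choose $\xi_j$ of degree $\ell_j$ over $\mathbb F_q$. Define the code by

$$\sum_{j=1}^nf(\xi_j)W_j=0\qquad\text{for all polynomials $f$ with }\deg f<r.$$

The points $\xi_j$ with $j\ne i$ lie in $E$, and $1,\xi_i,\dots,\xi_i^{\ell-1}$ is a basis of $K$ over $E$. Let $\operatorname{tr}$ be the trace from $K$ to $E$. The list of helper $j$ is $y_{j,\nu}=\operatorname{tr}(\omega_\nu W_j)$, for elements $\omega_1,\dots,\omega_B\in K$ chosen below.

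For a set $H$ of $k-1+s$ helpers with $s\ge1$, put $P_H(z)=\prod_{j\notin H\cup\{i\}}(z-\xi_j)$. This polynomial lies in $E[z]$ and has degree $r-s$. The parity checks give

$$\operatorname{tr}\big(\omega_\nu\xi_i^aP_H(\xi_i)W_i\big)=-\sum_{j\in H}\xi_j^aP_H(\xi_j)\,y_{j,\nu},\qquad 0\le a<s. \tag{5}$$

Fix $\pi$. Put $H_\nu=\{j:\pi_j\ge\nu\}$ and $s_\nu=(|H_\nu|-k+1)^+$. By (5), the prefixes determine $e(\pi)$ linear functionals of $W_i$. For the particular choice

$$\omega_\nu=\xi_i^{\,s_1+\dots+s_{\nu-1}}\big/P_{H_\nu}(\xi_i),$$

these are $\operatorname{tr}(\xi_i^aW_i)$ for $0\le a<e(\pi)$. They have rank $\min(\ell,e(\pi))$.

Some minor of that order is therefore a nonzero polynomial, of degree at most $\ell$, in the $E$-coordinates of the $\omega_\nu$. There are $(B+1)^{n-1}$ vectors $\pi$. If $q>\ell(B+1)^{n-1}$, the product of their minors is nonzero at some point, so one choice of the $\omega_\nu$ gives this rank for every $\pi$. This proves (a).

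In case (b), there remain $|E|^{\ell-e(\pi)}$ possibilities for $W_i$. Given $W_i$, equation (5) with $s=1$ shows that any $k-1$ symbols in position $\nu$ determine the others. Position $\nu$ thus has at most $|E|^{(k-1-|H_\nu|)^+}$ completions. Finally,

$$\ell-e(\pi)+\sum_{\nu\le\rho}(k-1-|H_\nu|)^+=\ell+(k-1)\rho-\sum_j\pi_j.\qquad∎$$

For a profile $\mathbf p$, write

$$J_t(x)=\sum_{m\le t}[\phi_m(p_m)-\phi_m(x)]^+,\qquad\text{so that}\qquad G=\sum_jJ_{\theta_j}(x)-(k-1)J_L(x). \tag{6}$$

Let $0<R<C^*$. By continuity, there are a profile with $p_1<1$ and numbers $x_\theta<p_1$ such that $G(\theta,\mathbf p,x_\theta)>R$ for all $\theta\in\Theta$.

**Layers.** List the distinct values among $0$, the $p_m$ and the $x_\theta$ as $z_0>z_1>\dots>z_M=0$. For $1\le b\le M$, put

$$I_b(t)=c(\gamma_tz_{b-1})-c(\gamma_tz_b),\qquad \tau_b=\max\{m:p_m\ge z_{b-1}\},\qquad R_b=I_b(\tau_b).$$

The function $I_b(t)$ increases with $t$. Telescoping in (6) gives $J_t(z_b)-J_t(z_{b-1})=I_b(\min(t,\tau_b))$. Hence

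$$J_t(z_b)=\sum_{a\le b}\min\{R_a,I_a(t)\},\qquad J_L(z_b)=\sum_{a\le b}R_a. \tag{7}$$

**Encoding.** Use Lemma 1 with large fixed primes. Let $q\to\infty$, and put $\alpha=\log|K|$ and $N=\lceil\alpha/R\rceil$. For a given failed node, set $\rho_b=\lfloor\ell(R_1+\dots+R_b)/R\rfloor$. Take $B$ at least as large as $\rho_M$ for every node.

For each helper, each layer $b$, and each value of that helper's first $\rho_b$ symbols, draw an independent vector with law $\mathcal N(0,(z_{b-1}-z_b)I_N)$. The helper sends the sum of the $M$ vectors selected by its list. If the sum violates the power constraint, it sends zero and we count an error. Since $z_0<1$, this event has vanishing probability.

**Decoding.** In state $\theta$, define $u$ by $z_u=x_\theta$. A *candidate* is a value of $W_i$, together with the first $\rho_u$ symbols of all lists, that arises from some file.

For a candidate, let $S_{j,b}$ be $\sqrt{\gamma_{\theta_j}}$ times the sum of helper $j$'s first $b$ vectors. Let $f_{j,b}$ be the density of $\mathcal N(0,(1+\gamma_{\theta_j}z_b)I_N)$. The candidate *passes* if, for all $j$ and all $0\le b\le u$,

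$$\log\frac{f_{j,u}(Y_j-S_{j,u})}{f_{j,b}(Y_j-S_{j,b})}\ge N\Big(\sum_{b<a\le u}I_a(\theta_j)-\delta\Big). \tag{8}$$

The newcomer outputs the share of any passing candidate. By the law of large numbers, the true candidate passes with probability tending to one.

**Error probability.** Consider a candidate with a wrong value of $W_i$. Let $b_j$ be the largest $b\le u$ for which its first $\rho_b$ symbols of list $j$ are correct.

Condition on the file, the true layer vectors and the noise. The candidate's vectors in layers above $b_j$ are still independent Gaussians. The ratio in (8) with $b=b_j$ therefore has mean one, and these ratios are independent across $j$. By Markov's inequality, the candidate passes with probability at most

$$\exp\Big(-N\sum_j\sum_{b_j<a\le u}I_a(\theta_j)+Nn\delta\Big).$$

The prefixes of lengths $\rho_{b_j}$ do not determine $W_i$, so case (b) of Lemma 1 applies. Since $\log|E|=\alpha/\ell$, the number of wrong candidates with this vector $(b_j)$ is at most

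$$\exp\Big(N\Big[R+(k-1)J_L(x_\theta)-\sum_j\sum_{a\le b_j}R_a+\frac{nR}\ell+o(1)\Big]\Big).$$

By (6) and (7), the product of the two bounds is at most

$$\exp\Big(N\Big[R-G(\theta,\mathbf p,x_\theta)+n\delta+\frac{nR}\ell+o(1)\Big]\Big).$$

This tends to zero when $\delta$ is small and the primes are large. There are finitely many vectors $(b_j)$, states and failed nodes. Hence some fixed codebooks have vanishing error probability for all of them. ∎

## Appendix B: Converse in Theorem 1

Take a sequence of functional-repair schemes of rate $R$, and fix the failed node. For a state $\theta$, let $T$ be the new share, and let $A$ be any set of $k-1$ helpers with working links. Fano's inequality gives $I(T;F\mid W_A)\ge\alpha-o(N)$. Since $H(T)\le\alpha$,

$$I(T;F)\ge\alpha-o(N),\qquad I(T;W_A)=o(N),\qquad H(T\mid F)=o(N). \tag{9}$$

Let $Y$ collect the outputs of the working links. Let $Y'$ be their outputs for the same inputs and fresh noise, so that $T-F-Y'$ is a Markov chain.

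**Lemma 2.** *For Gaussian or finite-alphabet links, $I(T;Y')\ge\alpha-o(N)$.*

*Proof.* Let $D=d_1(\theta)N$ be the number of coordinates of $Y$. The law of $Y$ given $F$ is a product measure. The relative entropy of $P_{Y|F,T}$ with respect to $P_{Y|F}$ has mean $I(T;Y\mid F)=H(T\mid F)=o(N)$.

*Finite alphabets.* Marton's inequality [21] says that a law at relative entropy $\varepsilon$ from a product measure on $D$ coordinates can be coupled to it with mean Hamming distance at most $\sqrt{D\varepsilon/2}$. Apply it given $(F,T)$. This couples $Y$ and $Y'$ at mean distance $o(N)$, while preserving the laws of $(F,T,Y)$ and $(F,T,Y')$.

Fano's inequality in each coordinate gives $H(Y'\mid Y)=o(N)$. Since $H(Y')=H(Y)$,

$$I(T;Y')\ge I(T;Y)-o(N)\ge I(T;F)-o(N).$$

*Gaussian links.* Talagrand's inequality [22] says that a law at relative entropy $\varepsilon$ from a Gaussian with identity covariance can be coupled to it with mean squared distance at most $2\varepsilon$. Fix $\delta>0$. For large $N$, we may thus couple the outputs so that $\mathbb E\|Y'-Y\|^2\le D\delta^6$.

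With independent standard Gaussian vectors $Z',Z''$, put

$$U=Y+\delta Z',\qquad U'=Y'-Y+\delta^2Z''.$$

Data processing and independence of the two noises give

$$I(Y';U+U'\mid T)\le I(Y;U\mid T)+I(Y'-Y;U'\mid T)\le I(Y;U\mid T)+Dc(\delta^2).$$

The vector $U+U'$ is $Y'$ plus Gaussian noise of variance $\delta^2+\delta^4$. In terms of differential entropies, this yields

$$h(Y'\mid T)\le h(U+U'\mid T)\le h(U\mid T)+2Dc(\delta^2).$$

We also have

$$h(U\mid T)=I(F;U\mid T)+h(U\mid F,T)\le I(F;Y\mid T)+\tfrac D2\log\big(2\pi e(1+\delta^2)\big).$$

Since $h(Y'\mid F,T)=\frac D2\log(2\pi e)$, it follows that $I(F;Y'\mid T)\le I(F;Y\mid T)+3Dc(\delta^2)$. Finally,

$$I(T;Y')+I(F;Y'\mid T)=I(F;Y')=I(F;Y)=I(F;T)+I(F;Y\mid T).$$

Thus $I(T;Y')\ge I(T;F)-3Dc(\delta^2)$, and $\delta$ was arbitrary. In both cases (9) completes the proof. ∎

Let $Y_j^{(t)}$ be helper $j$'s output through a link of level $t$, with fresh noise. Define

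$$\beta_j(t,\eta)=\sup_V\big\{I(V;Y_j^{(t)})-\eta\,I(V;Y_j^{(L)})\big\},$$

where $(V,W_j)$ is independent of that noise. This quantity depends only on helper $j$'s encoder.

**Lemma 3.** *Let $\theta\in\Theta$, and let $\eta_1,\dots,\eta_L\in[0,1]$ satisfy $\sum_j\eta_{\theta_j}=k-1$. Here and below, sums over $j$ run over the working links. Then, uniformly in the $\eta_t$,*

$$\alpha\le\sum_j\beta_j(\theta_j,\eta_{\theta_j})+N\Delta+o(N).$$

*Proof.* For outputs $O_1,\dots,O_d$ of distinct helpers, each with fresh noise, put

$$\Gamma(O)=\sum_{a=1}^dI(O_a;T,O_1,\dots,O_{a-1}).$$

This is the relative entropy between the joint law of $(T,O_1,\dots,O_d)$ and the product of its marginals. It does not depend on the order of the outputs, and $\Gamma(Y')\ge I(T;Y')$.

If helper $j$ is placed last, its contribution is $I(O_j;V)$, where $V$ consists of $T$ and the other outputs. Replace $O_j=Y_j^{(\theta_j)}$ by $Y_j^{(L)}$ with probability $\eta_{\theta_j}$, and delete it otherwise. By the definition of $\beta_j$, this lowers the mean of $\Gamma$ by at most $\beta_j(\theta_j,\eta_{\theta_j})$.

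Make this replacement independently for each helper in turn. If $S$ is the random set of helpers retained, then

$$\Gamma(Y')\le\sum_j\beta_j(\theta_j,\eta_{\theta_j})+\mathbb E\,\Gamma\big(Y_S^{(L)}\big).$$

In $\Gamma(Y_S^{(L)})$, the first $\min(|S|,k-1)$ outputs are independent by the MDS property. Their terms therefore add up to their mutual information with $T$, which is $o(N)$ by (9). Every later term is at most $I(X_j;Y_j^{(L)})\le Nc(\gamma_L)$.

Since $\mathbb E|S|=k-1$,

$$\mathbb E(|S|-k+1)^+\le\frac12\sqrt{\sum_j\eta_{\theta_j}(1-\eta_{\theta_j})}\le\frac12\sqrt{\frac{(k-1)(n-k)}{n-1}}.$$

Lemma 2 now gives the claim. ∎

The next lemma replaces the arbitrary encoders by one power profile, the same for all states.

**Lemma 4.** *For each scheme there is a power profile $\mathbf p$ such that, for all $1\le t\le L$ and $\eta\in[0,1]$,*

$$\frac1{n-1}\sum_{\text{all helpers }j}\beta_j(t,\eta)\le N\max_{x\in[0,1]}\big\{J_t(x)-\eta J_L(x)\big\}.$$

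*Proof.* Let $Q$ be a uniformly random helper. Put $X=X_Q$ and $Y_g=\sqrt g\,X+Z$. For any $U$ such that $(U,X)$ is independent of $Z$, let

$$\Sigma_g=\operatorname{Cov}(X\mid Y_g,U),\qquad \mu(g)=\tfrac1N\,\mathbb E\operatorname{Tr}\Sigma_g.$$

We use two known identities [15]–[17], applied conditionally on $U$:

$$\frac d{dg}I(X;Y_g\mid U)=\frac N2\mu(g),\qquad \mu'(g)=-\frac1N\,\mathbb E\operatorname{Tr}(\Sigma_g^2).$$

Cauchy–Schwarz gives $\mu'\le-\mu^2$, and $\mu(0)\le1$. Hence $1/\mu(g)-g$ is nondecreasing and at least 1. Write it as $1/P(g)$, with $P=0$ where $\mu=0$. Then $P$ is nonincreasing, $0\le P\le1$, and $\mu=P/(1+gP)$.

By (1), there is a unique $p_m(U)\in[P(\gamma_m),P(\gamma_{m-1})]$ with

$$I(X;Y_{\gamma_m}\mid U)-I(X;Y_{\gamma_{m-1}}\mid U)=N\phi_m(p_m(U)).$$

These numbers form a power profile. Further conditioning cannot increase $\mu$, so it cannot increase any $p_m(U)$.

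Take $p_m=p_m(Q)$. Given admissible variables $V_j$ for the helpers, put $p_m'=p_m(Q,V_Q)\le p_m$. Then

$$I(V_Q;Y_{\gamma_t}\mid Q)-\eta I(V_Q;Y_{\gamma_L}\mid Q)=N\sum_{m=1}^L(\mathbf 1_{m\le t}-\eta)\big(\phi_m(p_m)-\phi_m(p_m')\big). \tag{10}$$

Set $x=p_t'$.

- For $m\le t$ we have $p_m'\ge x$. The last factor in (10) is at most $[\phi_m(p_m)-\phi_m(x)]^+$, and its coefficient is nonnegative.
- For $m>t$ we have $p_m'\le\min(x,p_m)$. The last factor is at least $[\phi_m(p_m)-\phi_m(x)]^+$, and its coefficient is nonpositive.

Hence (10) is at most $N(J_t(x)-\eta J_L(x))$. Taking suprema over the $V_j$ proves the lemma. ∎

**Completion of the converse.** Fix the profile of Lemma 4 and a state $\theta$. We choose numbers $\eta_t$ as in Lemma 3 so that all the functions $J_t-\eta_tJ_L$ have a common maximizer $x^*$.

If $p_1=0$, all $J_t$ vanish, and we take $\eta_t=(k-1)/d_1(\theta)$. Otherwise, for $0<x<p_1$, let $\tau(x)=\max\{m:p_m>x\}$. Except at finitely many points,

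$$-J_t'(x)=\frac1{2\big(x+1/\gamma_{\min(t,\tau(x))}\big)}=f_t(x)\big(-J_L'(x)\big),\qquad f_t(x)=\min\Big\{1,\frac{x+1/\gamma_{\tau(x)}}{x+1/\gamma_t}\Big\}.$$

Each $f_t$ is nondecreasing, because $\tau$ is nonincreasing. Extend $f_t$ by 0 for $x\le0$ and by 1 for $x\ge p_1$. Then $\sum_jf_{\theta_j}$ rises from 0 to $d_1(\theta)\ge k$, so it crosses $k-1$ at some $x^*\in[0,p_1]$.

Choose each $\eta_t$ between the left and right limits of $f_t$ at $x^*$, in such a way that $\sum_j\eta_{\theta_j}=k-1$. The derivative of $J_t-\eta_tJ_L$ is $(\eta_t-f_t)(-J_L')$. It is nonnegative before $x^*$ and nonpositive after it, so $x^*$ is a common maximizer.

Every permutation of $\theta$ belongs to $\Theta$. Average Lemma 3 over these permutations, and apply Lemma 4 and (6):

$$\frac\alpha N\le\sum_j\big(J_{\theta_j}(x^*)-\eta_{\theta_j}J_L(x^*)\big)+\Delta+o(1)=G(\theta,\mathbf p,x^*)+\Delta+o(1).$$

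This holds for every $\theta\in\Theta$ with the same profile. Hence $\alpha/N\le C^*+\Delta+o(1)$, and $R\le C^*+\Delta$. ∎

## Appendix C: Proof of Theorem 2

**Achievability.** Let $R<C_B$, and use Lemma 1 with large primes. Each helper uses a broadcast code that delivers its first $\lceil\ell/s_m\rceil$ symbols through channel $m$. Adding a random offset to the list makes the message uniform, and the offsets can then be fixed by averaging.

In a state of level $m$, the decoded prefixes satisfy $e(\pi)=s_m\lceil\ell/s_m\rceil\ge\ell$. By Lemma 1(a), they determine the lost share.

**Converse.** We may assume $k>r^3$. Take functional-repair schemes of rate $R$. Consider a state whose working links form a set $H$ of size $d=k-1+s$. With $T$ and $Y'$ as in Appendix B, put

$$V_j=(T,Y'_{H\setminus\{j\}}),\qquad j\in H.$$

Then $V_j-W_j-Y_j'$ is a Markov chain. For any $A\subset H$ of size $k-1$, Lemma 2, the chain rule and (9) give

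$$\alpha-o(N)\le I(T;Y'_H)\le o(N)+\sum_{j\in H\setminus A}I(V_j;Y_j').$$

Averaging over $A$ yields

$$\frac1d\sum_{j\in H}I(V_j;Y_j')\ge\frac\alpha s-o(N). \tag{11}$$

Next, $H(W_H\mid T)\ge(k-1)\alpha$ and $I(W_H;Y_H'\mid T)\le\sum_{j\in H}I(W_j;Y_j')$. Therefore

$$\begin{aligned}\sum_{j\in H}I(V_j;W_j\mid Y_j')&\le\sum_{j\in H}H(W_j\mid Y_j')-H(W_H\mid Y_H',T)\\&\le d\alpha-(k-1)\alpha=s\alpha.\end{aligned} \tag{12}$$

We now build a broadcast code. Choose a uniform helper $Q$, and put $W=W_Q$. Let $Y^{(m)}$ be the output of channel $m$ for this helper's input block.

For each $m$, choose a uniform set $H_m\ni Q$ of $k-1+s_m$ helpers. Let $\tilde V_m$ consist of $H_m$ and the variable $V_Q$ of the corresponding state. Generate $\tilde V_1,\dots,\tilde V_L$ conditionally independently given $(Q,W)$, and independently of the channel noise. Averaging (11) and (12) over the sets gives

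$$I(\tilde V_m;Y^{(m)}\mid Q)\ge\frac\alpha{s_m}-o(N),\qquad I(\tilde V_m;W\mid Y^{(m)},Q)\le\frac{r\alpha}k.$$

Put $U_m=(Q,\tilde V_1,\dots,\tilde V_m)$ and $NR_m=I(U_m;Y^{(m)}\mid U_{m-1})$. Conditional independence gives

$$\begin{aligned}NR_m&=I(\tilde V_m;W\mid U_{m-1})-I(\tilde V_m;W\mid Y^{(m)},U_{m-1})\\&\ge I(\tilde V_m;W\mid U_{m-1})-\frac{r\alpha}k.\end{aligned}$$

Sum over the first $m$ indices, and use $I(U_m;W\mid Q)\ge I(\tilde V_m;Y^{(m)}\mid Q)$. Since $m\le r$ and $s_m\le r$,

$$R_1+\dots+R_m\ge\frac R{s_m}-\frac{r^2R}k-o(1)\ge\frac R{s_m}\Big(1-\frac{r^3}k\Big)-o(1).$$

Regard a block of $N$ channel uses as one letter. Superposition coding [23, Ch. 5], with time-sharing variable $Q$ and auxiliaries $U_1,\dots,U_L$, sends layer $m$ at any rate below $I(U_m;Y^{(m)}\mid U_{m-1})$. By degradedness, receiver $m$ decodes layers $1,\dots,m$. In the Gaussian case, each input letter satisfies the power constraint.

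Receiver $m$ thus obtains a nested message at any rate below $R_1+\dots+R_m$ per channel use. Letting $N\to\infty$ gives $C_B\ge(1-r^3/k)R$. ∎
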